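# Quasirandom Masks Minimise the Spread of the NTK Spectrum: Understanding Pruned ReLU Networks on Gaussian Data via Graphon Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse networks with equally many weights can differ in how well they train. It has been proposed to find the best connectivity by optimising the spectrum of the neural tangent kernel (NTK) over graphons. We solve this problem for the *spread* of the limiting spectrum, its variance divided by its squared mean. We consider multilayer perceptrons of fixed depth and width $n\to\infty$, with $m\sim\gamma n^2$ standard Gaussian inputs and constant-density masks chosen independently of the weights and data. We show that the eigenvalue distribution of the NTK converges to a law determined by the graphons of the masks. Our main theorem concerns ReLU networks with at least two hidden layers, in which every non-isolated hidden neuron has fan-in of order $n$. Among all such masks with given layer densities, the quasirandom masks, and only these, minimise the spread. For biregular masks, the excess spread is comparable to the sum of the fourth powers of the normalised nontrivial singular values. After output scales are matched, and when $\gamma$ is small enough in terms of the distance from quasirandomness, any other limiting mask has strictly larger loss at every positive time of linearised training on random labels. It also has strictly larger test variance at every positive ridge. The proof reduces the design problem to an entropy inequality for a random path through the graphons.

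## 1 Introduction

Pruning at initialisation selects a sparse subnetwork before training [3, 4]. Two empirical findings about the resulting masks call for an explanation. Random masks with suitable layer densities often match carefully chosen ones [5, 6]. Masks with good expansion outperform masks that split the neurons into groups, and spectral gaps of masks correlate with performance [7, 8]. Both findings suggest that the absence of structure may itself be optimal.

Pham, Ta, Jacobs, Burkholz and Tran-Thanh [1] introduced a language in which this can be asked precisely. They represent the masks of a wide network by graphons, derive a Graphon NTK, and relate its spectrum to training speed in experiments. They ask why some structures train better than others at equal sparsity, and propose choosing a graphon by optimising spectral properties of the kernel.

The Graphon NTK is not fine enough to settle this question. On isotropic inputs, its recursions see a biregular graphon only through its degree. It therefore assigns the same kernel to a random mask and to a mask that cuts the network into disconnected groups. The reason is that it keeps the data set fixed while the number of weights diverges, so weights are never scarce.

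We let the number of samples grow in proportion to the number of weights. The spectrum then depends on the cycles of the mask as well as on its degrees, and the design problem becomes an extremal problem for graphons. Informally, our answer is:

> *For wide deep ReLU networks on Gaussian data, with given layer densities and fan-in proportional to the width, the bulk of the NTK spectrum is least spread out exactly when every mask is quasirandom.*

All results assume standard Gaussian inputs, $m/n^2\to\gamma$, and masks independent of the weights and data. Our contributions are as follows.

- **A graphon law for the spectrum (Theorem 1).** At any fixed depth, the eigenvalue distribution of the NTK converges to a law determined by weighted homomorphism densities of the graphons. This holds for smooth activations with bounded derivatives, and for ReLU under a minimum fan-in condition.
- **The optimal graphon (Theorem 2).** For such ReLU networks with at least two hidden layers, constant graphons uniquely minimise the spread. The competitors may have irregular degrees, deleted neurons, and structure aligned across layers. We prove a stability bound with the sharp exponent and find the best allocation of density among layers.
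- **Consequences for training (Theorem 3).** At matched output scale, quasirandom masks fit random labels strictly faster at the start of linearised training, for every $\gamma$. For small $\gamma$ they are better at all times, and have smaller test variance, than every graphon at a given distance from constant.

Sections 2 and 3 cover related work and the setting. Section 4 describes the limiting spectrum, and Section 5 solves the design problem. Sections 6 and 7 conclude and discuss limitations. The proofs are in Appendices A–C.

## 2 Related work

**Neural network pruning.** Yang and Wang [9] study the NTK of randomly pruned networks. NTK-SAP [10] and PHEW [11] use the NTK and input–output paths to guide pruning. Following [1], Pham, Ta and Tran-Thanh [2] prove graphon convergence for a factorised model of saliency scores, together with approximation and generalisation results. These works analyse or construct particular masks. We optimise over the graphons themselves, in a regime where the number of weights affects the spectrum.

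**Graphons and quasirandomness.** Chung, Graham and Wilson [13] showed that quasirandomness is equivalent to having asymptotically the fewest four-cycles at a given density. Theorem 2 adds a characterisation by the NTK spectrum. Zhu [14] expresses spectral moments of Wigner-type matrices through tree densities. Our moments involve pairs of trees joined by further edges. The use of entropy to bound homomorphism densities comes from work on Sidorenko-type inequalities [15, 16].

**Spectra of tangent kernels.** The NTK is due to Jacot, Gabriel and Hongler [17]. Fan and Wang [18] find its spectrum for deep dense networks with $m\asymp n$. Bombari, Amani and Mondelli [19] bound its smallest eigenvalue near the interpolation scale. Pennington and Worah [20] study the Fisher spectrum for one hidden layer. The work closest to Theorem 1 is that of Benigni and Paquette [21], who treat one dense hidden layer with $m\asymp n^2$. We follow their route through a covariance tensor and the argument of Bai and Zhou [22]. We also use Gaussian conditioning [24, 25] and iterated Poincaré inequalities as in [26]. Martens and Grosse [23] observed that cumulants govern the error of Kronecker approximations to the Fisher matrix. None of these works compares masks.

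## 3 Preliminaries

### 3.1 Neural tangent kernel

Fix the number $L$ of hidden layers. The input layer $V_0$ and the hidden layers $V_1,\dots,V_L$ each have $n$ neurons. Given masks $M^{(l)}\in\{0,1\}^{n\times n}$, put $W^{(l)}=n^{-1/2}M^{(l)}\odot\theta^{(l)}$ and

$$h^{(0)}=x,\qquad z^{(l)}=W^{(l)}h^{(l-1)},\qquad h^{(l)}=\sigma(z^{(l)}),\qquad f(x)=n^{-1/2}w^\top h^{(L)}.$$

The parameters $\theta^{(l)}$ and $w$ have independent standard Gaussian entries. The backward pass is

$$g^{(L)}=w,\qquad \delta^{(l)}=\sigma'(z^{(l)})\odot g^{(l)},\qquad g^{(l-1)}=W^{(l)\top}\delta^{(l)}.$$

We set $\delta^{(0)}=0$. We usually index by neurons and omit layers. Thus $M_{ij}$, $W_{ij}$ and $S_{ij}:=M_{ij}/n$ vanish unless $i$ lies one layer above $j$. The NTK is

$$\Theta(x,x')=\frac1{n^2}\sum_{i,j}M_{ij}\,\delta_i(x)h_j(x)\,\delta_i(x')h_j(x')+\frac1n\langle h^{(L)}(x),h^{(L)}(x')\rangle .\tag{1}$$

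We also write $\Theta$ for its matrix on inputs $x_1,\dots,x_m$.

Take independent centred labels of unit variance, independent of everything else. We measure trainability by two quantities.

- The **training loss** $\mathcal L_n(t)=m^{-1}\mathbb E\operatorname{tr}e^{-2t\Theta}$ is the expected mean squared error at time $t$ of gradient flow for the linearised network, with its initial output subtracted.
- The **test variance** $\mathcal V_n(z)$ is the expected squared prediction, at a fresh input, of kernel ridge regression on these labels with ridge $z>0$. It is the contribution of unit label noise to the test error, for any target function.

### 3.2 Graphons and standing assumptions

A graphon here is a measurable function $[0,1]^2\to[0,1]$, not necessarily symmetric. A mask $M$ defines a step graphon $\mathcal W_M$. The cut norm is $\|U\|_\square=\sup_{A,B}|\int_{A\times B}U|$. We assume throughout:

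- **(A1)** The masks are deterministic. Under one labelling of the neurons of each layer, $\|\mathcal W_{M^{(l)}}-\mathcal W^{(l)}\|_\square\to0$ for every $l$. The densities $p_l=\iint\mathcal W^{(l)}$ are positive.
- **(A2)** The inputs are independent $\mathcal N(0,I_n)$ vectors, independent of the weights, and $m/n^2\to\gamma\in(0,\infty)$.
- **(A3)** Either $\sigma$ is smooth with bounded derivatives of every positive order, or $\sigma$ is ReLU and the masks are *$c$-admissible* for some $c>0$.

Masks are $c$-admissible if every hidden neuron either has at least $cn$ incoming edges or is isolated in the masks. A limit $\mathcal W=(\mathcal W^{(l)})_l$ of such masks is also called $c$-admissible. Random masks independent of the weights and data are covered by conditioning.

Masks are *quasirandom* if their limit is the constant tuple $\mathbf p=(p_1,\dots,p_L)$. Examples are Random Pruning and biregular masks whose second singular value is $o(n)$. A graphon is *biregular* if both of its degree functions are constant.

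## 4 Spectrum of the neural tangent kernel with graphon structure

### 4.1 Network structure and Gaussian model

Each forward or backward signal has a part that is common to all inputs and a part that varies with the input. For a hidden neuron $v$, we model these by independent centred Gaussians $\bar Z,Z,\bar G,G$ with variances $\bar q_v,q_v,\bar\rho_v,\rho_v$. Put

$$\mathsf h_v=\sigma(\bar Z+Z),\qquad \mathsf d_v=\sigma'(\bar Z+Z)(\bar G+G).$$

Let $\bar{\mathbb E}$ integrate over $(Z,G)$ only. Let $\Gamma_v$ be the covariance matrix of $(\mathsf h_v,\mathsf d_v)$ under $\bar{\mathbb E}$, with indices named $h$ and $\delta$. The variances are defined by

$$\begin{aligned}\bar q_i&=\sum_jS_{ij}\,\mathbb E(\bar{\mathbb E}\mathsf h_j)^2,& q_i&=\sum_jS_{ij}\,\mathbb E\Gamma_j^{hh},\\ \bar\rho_j&=\sum_iS_{ij}\,\mathbb E(\bar{\mathbb E}\mathsf d_i)^2,& \rho_j&=\sum_iS_{ij}\,\mathbb E\Gamma_i^{\delta\delta}.\end{aligned}\tag{2}$$

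The first line starts from $\bar{\mathbb E}\mathsf h=0$ and $\Gamma=\operatorname{diag}(1,0)$ on $V_0$. The second starts from $(\bar\rho,\rho)=(1,0)$ on $V_L$.

Let $\alpha_v=\bar{\mathbb E}\sigma'(\bar Z+Z)$ and $\beta_v=\bar{\mathbb E}\sigma''(\bar Z+Z)$. For ReLU, the latter means $\bar{\mathbb E}[Z\sigma'(\bar Z+Z)]/q_v$. Define

$$B_v=\begin{pmatrix}0&\alpha_v\\ \alpha_v&\beta_v\bar G\end{pmatrix},\qquad D_v=\Gamma_v-B_v\operatorname{diag}(\rho_v,q_v)B_v .\tag{3}$$

By Gaussian integration by parts, $B_v$ regresses $(\mathsf h_v,\mathsf d_v)$ on $(G,Z)$, and $D_v\succeq0$ is the residual covariance. On $V_0$ we put $B_v=0$ and $D_v=\Gamma_v$. Isolated hidden ReLU neurons play no role, and we give them zero matrices.

Give every neuron two *slots*, $h_v$ and $\delta_v$. Let $\mathbf W$ be the symmetric matrix on slots with $\mathbf W(\delta_i,h_j)=W_{ij}$ and no $hh$ or $\delta\delta$ entries. Define $\mathbf M$ and $\mathbf S$ likewise. Take the pairs $(\bar Z_v,\bar G_v)$ independent over $v$, and take an independent copy $\hat W$ of $W$. With $\mathbf B=\bigoplus_vB_v$ and $\mathbf D=\bigoplus_vD_v$, put

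$$\hat\Sigma=(I-\mathbf B\hat{\mathbf W})^{-1}\,\mathbf D\,(I-\hat{\mathbf W}\mathbf B)^{-1}.\tag{4}$$

The inverses are finite sums, because $(\mathbf B\hat{\mathbf W})^{2L}=0$.

For a covariance matrix $\Sigma$ on slots, define a matrix on the retained edges by

$$F(\Sigma)_{ij,\,i'j'}=\Sigma(\delta_i,\delta_{i'})\Sigma(h_j,h_{j'})+\Sigma(\delta_i,h_{j'})\Sigma(h_j,\delta_{i'}).\tag{5}$$

### 4.2 The limiting spectrum

**Proposition 1.** *The measure that puts mass $n^{-2}$ on each eigenvalue of $F(\hat\Sigma)$ converges in probability, weakly and in moments, to a finite measure $\nu_{\mathcal W}$ on $[0,\infty)$. Its moments $\nu_k$ determine it and are finite sums of vertex-weighted homomorphism densities in $\mathcal W$. They satisfy $\nu_k\le(Ck)^{2k}$ for $k\ge1$, where $C$ depends only on $L$, $\sigma$ and, for ReLU, $c$.*

**Theorem 1 (Graphon law for the spectrum).** *Under (A1)–(A3), the empirical eigenvalue distribution of $\Theta$ converges weakly in probability to a probability measure $\mu$. For $z>0$, its transform $s(z)=\int(\lambda+z)^{-1}d\mu(\lambda)$ is the unique positive solution of*

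$$1-zs=\int\frac{st}{1+\gamma st}\,d\nu_{\mathcal W}(t).\tag{6}$$

*The measure $\mu$ has mean $\nu_1$ and variance $\gamma\nu_2$. Moreover,*

$$\mathcal L_n(t)\to\int e^{-2t\lambda}d\mu(\lambda),\qquad \mathcal V_n(z)\to s(z)^{-2}\int(\lambda+z)^{-2}d\mu(\lambda)-1.\tag{7}$$

**Remark 1.** The graphs counted by $\nu_k$ consist of two trees joined by at most $k$ edges. The trees describe signal propagation, and the joining edges record which weights are trainable. Cycles first appear at $k=2$. As $\gamma\to0$, the law $\mu$ collapses to the point $\nu_1$, and this information is lost.

## 5 The optimal graphon

In this section $\sigma$ is ReLU and $\mathcal W$ is $c$-admissible. The spread of $\mu$ is $\gamma\chi(\mathcal W)$, where

$$\chi(\mathcal W)=\nu_2/\nu_1^2 .$$

The number $n^2/\chi$ is asymptotically the effective rank $(\operatorname{tr}F)^2/\operatorname{tr}F^2$ of [28]. It can be read as the effective number of weights that the mask provides.

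### 5.1 Random paths through the graphons

Define the path density

$$\tau=\int\prod_{l=1}^L\mathcal W^{(l)}(u_l,u_{l-1})\,du_0\cdots du_L .$$

Let $(U_0,\dots,U_L)$ have density $\tau^{-1}\prod_l\mathcal W^{(l)}(u_l,u_{l-1})$. This is a Markov chain, and it describes a uniformly random input–output path.

Write $P_l$ for the density of $U_l$, $P_{kl}$ for that of $(U_k,U_l)$, and $P_{k|r}$ for that of $U_k$ given $U_r$. For $k\le l<r$, put

$$P^r_{kl}(u,v)=\mathbb E\big[P_{k|r}(u\mid U_r)\,P_{l|r}(v\mid U_r)\big].$$

This is a probability density. It describes two paths that meet in layer $r$.

In the dense network, let $\mathsf a_l=\mathbb E\alpha_v^2$, $\mathsf b_l=\mathbb E(\beta_v\bar G)^2$ and $N_l=\mathbb E[\Gamma_v\odot\Gamma_v]$ for $v\in V_l$. These Gaussian integrals depend only on $l$ and $L$. For $l\ge1$, the numbers $\mathsf a_l,\mathsf b_l,N_l^{hh},N_l^{\delta\delta}$ are positive and $N_l^{h\delta}\ge0$. Also $N_0=\operatorname{diag}(1,0)$. Put

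$$\mathsf a_{kl}=\prod_{k<j<l}\mathsf a_j,\qquad c_{kl}=(l-k)\mathsf a_{kl},\qquad X_{kl}=\sum_{r=l+1}^L(2r-k-l)\,\mathsf a_{kr}\mathsf a_{lr}\mathsf b_r\,P^r_{kl}.$$

Norms and inner products of kernels are in $L^2([0,1]^2)$. Let $J_{kl}=\|P_{kl}\|^2$ for $l\ge k+2$. Let $J_{l-1,l}=\iint P_{l-1,l}^2/\mathcal W^{(l)}$, with arguments matched and $0/0=0$.

**Proposition 2.** *There is a constant $\kappa_L>0$ such that $\nu_1=\kappa_L\tau$ and*

$$\begin{aligned}\kappa_L^2\,\chi(\mathcal W)={}&\frac12\sum_{k=0}^{L}(N_k^{hh})^2\|X_{kk}\|^2\\&+\sum_{0\le k<l\le L}N_k^{hh}\Big(N_l^{hh}\|X_{kl}\|^2+2N_l^{h\delta}c_{kl}\langle X_{kl},P_{kl}\rangle+N_l^{\delta\delta}c_{kl}^2J_{kl}\Big).\end{aligned}\tag{8}$$

For constant graphons all the densities equal one, and $J_{l-1,l}=1/p_l$. Hence

$$\chi(\mathbf p)=\chi_0+\sum_{l=1}^L\frac{\chi_l}{p_l},\qquad \chi_l=\kappa_L^{-2}N_{l-1}^{hh}N_l^{\delta\delta},\tag{9}$$

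where $\chi_0>0$ depends only on $L$.

### 5.2 Optimality of quasirandom masks

**Theorem 2 (Optimal graphon).** *Let $\sigma$ be ReLU and $L\ge2$. There is a constant $C$, depending only on $L$, such that every admissible $\mathcal W$ with densities $\mathbf p$ satisfies*

$$\chi(\mathcal W)\ \ge\ \chi(\mathbf p)+\frac1C\sum_{l=1}^L\Big\|\frac{\mathcal W^{(l)}}{p_l}-1\Big\|_\square^4 .$$

*In particular, for every $\gamma$, the spread is minimal if and only if the masks are quasirandom. If each $\mathcal W^{(l)}$ is biregular, with singular values $\lambda_1^{(l)}\ge\lambda_2^{(l)}\ge\cdots$, then*

$$\frac1C\sum_{l}\sum_{j\ge2}\Big(\frac{\lambda^{(l)}_j}{\lambda^{(l)}_1}\Big)^4\le\chi(\mathcal W)-\chi(\mathbf p)\le C\sum_{l}\sum_{j\ge2}\Big(\frac{\lambda^{(l)}_j}{\lambda^{(l)}_1}\Big)^4 .\tag{10}$$

**Remark 2.** Inequality (10) gives a precise form to the expander heuristic of [7, 8]. Applied to $\mathcal W^{(l)}=p_l(1+\varepsilon\,\xi\otimes\xi)$, where $\xi=\pm1$ has mean zero, it also shows that the exponent four is sharp.

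To compare training curves, we first match scales. The mean eigenvalue is $\kappa_L\tau$, while $\mathbb Ef(x)^2\to2^{-L}\tau$. A large path density therefore speeds up training in a way that any mask can reproduce by rescaling its output. We write $\mathcal L_{\mathcal W}$ and $\mathcal V_{\mathcal W}$ for the limits (7) for the kernel $\Theta/\nu_1$. This gives all masks the same output variance at initialisation.

**Theorem 3 (Training and test variance).** *Let $\sigma$ be ReLU and $L\ge2$, and fix $c$ and $\mathbf p$.*

*(a) For every $\gamma$ and every $c$-admissible $\mathcal W\ne\mathbf p$ with densities $\mathbf p$, we have $\mathcal L_{\mathcal W}(t)>\mathcal L_{\mathbf p}(t)$ for all sufficiently small $t>0$.*

*(b) For every $\varepsilon>0$ there is $\gamma_0=\gamma_0(\varepsilon,c,L,\mathbf p)>0$ with the following property. If $\gamma\le\gamma_0$, and $\mathcal W$ is $c$-admissible with densities $\mathbf p$ and $\max_l\|\mathcal W^{(l)}-p_l\|_\square\ge\varepsilon$, then*

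$$\mathcal L_{\mathcal W}(t)>\mathcal L_{\mathbf p}(t)\ \text{ for all }t>0,\qquad \mathcal V_{\mathcal W}(z)>\mathcal V_{\mathbf p}(z)\ \text{ for all }z>0 .$$

### 5.3 Random Pruning and its competitors

**Layer densities.** Suppose that only the budget $\sum_lp_l$ is fixed. By Theorem 2 and (9), the unique minimiser of the spread is the constant tuple $p_l=\min(1,\omega\sqrt{\chi_l})$, where $\omega$ is set by the budget.

**Groups.** Split every layer into $1/p$ equal groups and connect corresponding groups completely. Formula (8) gives $\chi=(\chi_0+\sum_{l\ge1}\chi_l)/p$. This exceeds the value for Random Pruning at density $p$ by $\chi_0(1/p-1)$, although the degrees and path densities agree.

**Deleted neurons.** Admissible masks may have isolated neurons. For $L\ge2$, deleting a positive fraction of the neurons therefore gives a strictly larger spread than placing the same number of weights per layer at random.

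**One hidden layer.** For $L=1$, formula (8) reads $\chi=3/p_1+8\pi^{-2}\|P^1_{00}\|^2$. The constant graphon is optimal, but so is every admissible graphon that depends only on the hidden neuron. Uniqueness thus needs $L\ge2$.

## 6 Conclusion

When the number of Gaussian samples is proportional to the number of weights, the graphons of a pruned network determine the bulk of its NTK spectrum. For admissible ReLU networks, the path density sets the time scale, and $\chi$ sets the spread. With at least two hidden layers, quasirandom masks uniquely minimise $\chi$. This solves the graphon design problem of [1] for this criterion.

## 7 Limitations and future research directions

**Large sample ratios.** Theorem 2 holds for every $\gamma$. We prove the comparison at all times only for $\gamma\le\gamma_0$, and $\gamma_0$ depends on $\varepsilon$. Going further appears to require inequalities of Sidorenko type for the graphs in Remark 1.

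**Data and labels.** We assume isotropic inputs and measure the fitting of random labels. A mask adapted to anisotropic data or to a particular target may do better on that task. The limit $\mu$ also ignores any $o(m)$ outlying eigenvalues, which matter for low-degree targets.

**Training regime.** We study linearised gradient flow at constant density. Feature learning is not covered. Masks from SNIP or SynFlow are covered only if they satisfy (A1) and (A3), and the weights and training inputs are drawn afresh.

## Appendix A. Details on the Gaussian model

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. Jensen's inequality gives $\mathbb E\|M\odot\theta\|\le\mathbb E\|\theta\|\le2\sqrt n$. By Gaussian concentration, $\|W\|$ has bounded moments and $\mathbb P(\|W\|\le3)\to1$.

The matrix $F(\Sigma)$ is the compression of $\Sigma\otimes\Sigma$ to the orthonormal vectors $(e_{\delta_i}\otimes e_{h_j}+e_{h_j}\otimes e_{\delta_i})/\sqrt2$ with $M_{ij}=1$. Hence $F(\Sigma)\succeq0$, $\|F(\Sigma)\|\le\|\Sigma\|^2$, and

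$$\operatorname{tr}F(\Sigma)^k\le(\operatorname{tr}\Sigma^k)^2,\qquad\|F(\Sigma)-F(\Sigma')\|_1\le\|\Sigma-\Sigma'\|_1(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma').\tag{11}$$

For ReLU, put $\varphi_0=\psi_L=1$ and

$$\varphi_l(u)=\int\mathcal W^{(l)}(u,v)\varphi_{l-1}(v)\,dv,\qquad\psi_{l-1}(v)=\int\mathcal W^{(l)}(u,v)\psi_l(u)\,du .$$

Use positive homogeneity and induction in (2), with sums replaced by integrals. At non-isolated positions of layer $l$ this gives

$$(\bar q,q)=\varphi_l\cdot(\bar q_l^*,q_l^*),\qquad(\bar\rho,\rho)=\psi_l\cdot(\bar\rho_l^*,\rho_l^*).\tag{12}$$

Stars denote the values for the dense network, and $q_l^*,\bar\rho_l^*>0$. The same identities hold at finite $n$ for the step graphons.

Degree functions converge in $L^1$ under (A1), so the dichotomy in the definition of admissibility passes to the limit. It gives $\varphi_l\ge c^l$ at non-isolated positions. Thus $\tau\ge c^Lp_L$, and $|\beta|\le q^{-1/2}$ is bounded. In both cases of (A3), the variances are therefore bounded and

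$$|\alpha_v|,\ |\beta_v|,\ D_v^{hh}\le C,\qquad D_v^{\delta\delta}\le C(1+\bar G_v^2).\tag{13}$$

### A.1 Convergence of moments (proof of Proposition 1)

**Expansion into walks.** The swap of tensor factors commutes with $\hat\Sigma\otimes\hat\Sigma$ and preserves $\mathbf M$. Therefore

$$\operatorname{tr}F(\hat\Sigma)^k=\frac12\sum\prod_{t=1}^k\mathbf M_{a_tb_t}\hat\Sigma_{a_ta_{t+1}}\hat\Sigma_{b_tb_{t+1}} .$$

The sum is over slots $a_1,b_1,\dots,a_k,b_k$ and over the two closing rules $(a_{k+1},b_{k+1})=(a_1,b_1)$ and $(b_1,a_1)$.

Expand (4). A term of $\hat\Sigma_{aa'}$ is a walk of bounded length on neurons. Each step contributes an entry of $\hat W$. Each visit to a neuron $v$ contributes an entry of $B_v$, except for one visit, the *source*, which contributes an entry of $D_v$. The entry is indexed by the slots through which the walk enters and leaves. An edge to the layer above uses the $h$-slot, and an edge to the layer below uses the $\delta$-slot. The two ends use $a$ and $a'$.

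The first closing rule produces two closed walks, and the second produces one. A term has mean zero unless every edge is used an even number of times. A term with $2e$ steps and nonzero mean therefore has at most $e$ distinct edges, and its mean is $O(n^{-e})$ by (13). It has at most $e+2$ vertices. Equality holds only for two vertex-disjoint trees in which every edge is used exactly twice. After division by $n^2$, all other terms contribute $O(1/n)$. Hence

$$n^{-2}\,\mathbb E\operatorname{tr}F(\hat\Sigma)^k=\frac1{2n^2}\sum_{a,b}\Xi(a_1,\dots,a_k)\,\Xi(b_1,\dots,b_k)\prod_t\mathbf M_{a_tb_t}+O(1/n),\tag{14}$$

where $\Xi$ is the sum of the doubled-tree terms of $\mathbb E\prod_t\hat\Sigma_{a_ta_{t+1}}$. Once the weight of each tree has been evaluated, we may drop the requirement that vertex labels be distinct, again at a cost of $O(1/n)$.

The same count for the squared trace leaves four disjoint trees. Their expectations factorise, so the variance of the normalised trace tends to zero.

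**Passage to the limit.** Group (14) by the shapes of the two walks. A tree edge contributes $M_{ij}/n$. The factors $\mathbf M_{a_tb_t}$ join the trees, and repeated joining edges merge because $M_{ij}^2=M_{ij}$. Each shape thus gives the density of a simple layered graph with vertex weights. These weights are bounded continuous functions of the four variances. For ReLU, continuity holds on the relevant set, where $q$ is either zero or bounded below.

For bounded $\xi$ we have $\|(\mathcal W_{M^{(l)}}-\mathcal W^{(l)})\xi\|_{L^1}\le4\|\mathcal W_{M^{(l)}}-\mathcal W^{(l)}\|_\square\|\xi\|_\infty$, and likewise for the adjoint. By induction in (2), the variances converge in $L^1$, and so do the vertex weights. Replacing the kernel on one edge of a simple graph changes its weighted density by at most a constant times the cut norm of the change. This is the counting lemma [12, §10.5]. So (14) converges to a limit $\nu_k$ of the stated form.

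**Growth of moments.** Write $\hat\Sigma=AA^\top$ with $A=(I-\mathbf B\hat{\mathbf W})^{-1}\mathbf D^{1/2}$. Treating $\alpha$ and $\beta\bar G$ as diagonal matrices, the $h$-rows and $\delta$-rows of $A$ are

$$A_h=(I-\alpha\hat W)^{-1}(\mathbf D^{1/2})_h,\qquad A_\delta=(I-\alpha\hat W^\top)^{-1}\big[\beta\bar G\,\hat WA_h+(\mathbf D^{1/2})_\delta\big].$$

Suppose $\|\hat W\|\le3$. By (13), $A_h$ has bounded norm, and $A_\delta$ is $\operatorname{diag}(1+|\bar G_v|)$ multiplied on each side by a matrix of bounded norm. With probability tending to one,

$$\operatorname{tr}\hat\Sigma^k\le C^k\sum_v(1+|\bar G_v|)^{2k}\le n(C'k)^k .$$

Now (11) gives $\nu_k\le(C'k)^{2k}$. Carleman's condition on the half-line, $\sum_k\nu_k^{-1/(2k)}=\infty$, holds. The moments therefore determine a unique measure on $[0,\infty)$, and weak convergence follows. ∎

### A.2 The first two moments (proof of Proposition 2)

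Under $\bar G_v\mapsto-\bar G_v$, the diagonal entries of $B_v$ are odd and its off-diagonal entries are even. The reverse holds for $\Gamma_v$. Hence

$$\mathbb EB_v^{hh}=\mathbb EB_v^{\delta\delta}=0,\qquad\mathbb E[B_v\odot\Gamma_v]=0.\tag{15}$$

A leaf of a doubled tree that carries none of the slots $a_t$ is visited once, through a single slot. By (15), it must be a source for the term to have nonzero mean.

**First moment.** For $k=1$, the walk therefore goes along a path to its source and returns. Sum all such excursions from $v$, including the empty one, and average over everything except $(\bar Z_v,\bar G_v)$. Splitting off the first edge shows that the resulting matrix $\Gamma'_v$ satisfies

$$\Gamma'_v=D_v+B_v\operatorname{diag}\Big(\sum_iS_{iv}\mathbb E\Gamma_i'^{\,\delta\delta},\ \sum_jS_{vj}\mathbb E\Gamma_j'^{\,hh}\Big)B_v .$$

This system is triangular: its $hh$ entries are determined upwards, and then its $\delta\delta$ entries downwards. By (2) and (3), its solution is $\Gamma'=\Gamma$. Thus

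$$\nu_1=\lim n^{-2}\sum_{i,j}M_{ij}\,\mathbb E\Gamma_i^{\delta\delta}\,\mathbb E\Gamma_j^{hh}.$$

By (12), each layer contributes a positive constant times $\iint\psi_l\mathcal W^{(l)}\varphi_{l-1}=\tau$. This proves $\nu_1=\kappa_L\tau$.

**Second moment.** A term of $\Xi(a,a')$ consists of two walks from $a$ to $a'$ that together form a doubled tree. Call the path in this tree between the neurons of $a$ and $a'$ the *spine*. It may be a single neuron.

Each walk crosses every spine edge an odd number of times, hence exactly once. Every other edge is crossed twice by one walk. Since leaves off the spine must be sources, each walk either has its source on the spine or makes a single excursion along a path to its source.

Sum the excursions as above. Each walk becomes the spine with one distinguished vertex carrying $\Gamma$, while the other vertices carry $B$. The two walks use the same matrix entry at each spine vertex. By (15), their distinguished vertices must coincide.

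Put $\mathbf N=\bigoplus_v\mathbb E[\Gamma_v\odot\Gamma_v]$, $\mathbf B_2=\bigoplus_v\mathbb E[B_v\odot B_v]$ and $\mathbf T=(I-\mathbf B_2\mathbf S)^{-1}$. We have shown that $\Xi$ may be replaced in (14) by $\mathbf T\mathbf N\mathbf T^\top$. Since $\mathbf M=n\mathbf S$,

$$\nu_2=\lim\frac1{2n^2}\operatorname{tr}(\mathbf{NQNQ}),\qquad\mathbf Q=\mathbf T^\top\mathbf M\mathbf T=\sum_{j\ge1}j\,\mathbf M(\mathbf B_2\mathbf S)^{j-1}.\tag{16}$$

By (12), the blocks of $\mathbf B_2$ and $\mathbf N$ at non-isolated positions of layer $l$ are

$$\begin{pmatrix}0&\mathsf a_l\\ \mathsf a_l&\mathsf b_l\psi_l/\varphi_l\end{pmatrix}\qquad\text{and}\qquad\operatorname{diag}(\varphi_l,\psi_l)\,N_l\,\operatorname{diag}(\varphi_l,\psi_l),$$

with $\mathbf B_2=0$ on $V_0$. The zero entry prevents a path counted by $\mathbf Q$ from going down and then up. So only two kinds of path connect layers $k\le l$.

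- A path from an $h$-slot to a $\delta$-slot goes straight up, and requires $k<l$. After multiplication by $\varphi_k$ and $\psi_l$ at the ends, these paths have total kernel $\tau c_{kl}P_{kl}$.
- A path between two $h$-slots goes up to a layer $r>l$ and then down. After multiplication by $\varphi_k$ and $\varphi_l$, these paths have total kernel $\tau X_{kl}$. Here we use $P_r=\varphi_r\psi_r/\tau$, together with the factor $\psi_r/\varphi_r$ at the turning point.

The trace in (16) counts pairs of such paths with common ends. A pair forms a simple cycle, to which the counting lemma applies, unless both paths are single edges. In that case $M_{ij}^2=M_{ij}$, and the limit is $\iint\psi_l^2\mathcal W^{(l)}\varphi_{l-1}^2=\tau^2J_{l-1,l}$. Expanding the trace by pairs of layers and dividing by $\tau^2$ gives (8). ∎

## Appendix B. Details on the limiting spectrum (proof of Theorem 1)

Until B.5, $\sigma$ is smooth. Write $X\prec\xi_n$ if $\|X\|_{L^k}\le C_{k,\varepsilon}n^\varepsilon\xi_n$ for all $k$ and $\varepsilon>0$, uniformly in neuron indices. This relation is preserved by products and by maxima over $O(n)$ indices. By the Marcinkiewicz–Zygmund inequality, a sum of $n$ conditionally independent centred terms, each $\prec\xi_n$, is $\prec\sqrt n\,\xi_n$. All single-neuron functions below have derivatives of polynomial growth, uniformly in the neuron.

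### B.1 Coupling with independent neurons

Define a reference pass that does not depend on the input. Start with $\bar h=0$ on $V_0$. Put $\bar z=W\bar h$, and let $\bar h_v$ be $\bar{\mathbb E}\mathsf h_v$ evaluated at $\bar Z=\bar z_v$. Evaluate $\alpha_v$ and $\beta_v$ at the same point. Start with $\bar g=w$ on $V_L$, and put $\bar\delta_v=\alpha_v\bar g_v$ and $\bar g=W^\top\bar\delta$ below $V_L$. On $V_0$, put $\bar\delta=0$.

A tilde denotes the difference from the reference pass, so $\tilde z=z-\bar z$. Let $\bar{\mathbf B},\bar{\mathbf D}$ be $\mathbf B,\mathbf D$ evaluated at $(\bar z,\bar g)$. For the vector $Y=(h_v,\delta_v)_v$ on slots, we have the exact identity

$$\tilde Y=\bar{\mathbf B}\mathbf W\tilde Y+R.\tag{17}$$

Here $R_v=(x_v,0)$ on $V_0$. At a hidden neuron, $R_v=(r_0,\ r_1\bar g_v+r_2\tilde g_v)$, where

$$r_0=\sigma(z_v)-\bar h_v-\alpha_v\tilde z_v,\qquad r_1=\sigma'(z_v)-\alpha_v-\beta_v\tilde z_v,\qquad r_2=\sigma'(z_v)-\alpha_v .$$

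Take two independent inputs $x,x'$, independent of the training set. A prime marks a quantity computed at $x'$. For hidden $v$, put $\zeta_v=(\bar z_v,\tilde z_v,\tilde z'_v)$ and $\eta_v=(\bar g_v,\tilde g_v,\tilde g'_v)$.

**Lemma 1.** *Let $\epsilon_L=2^{-L-1}$. On a larger probability space there are a copy $\hat W$ of $W$ and centred Gaussian vectors $\hat\zeta_v,\hat\eta_v$, with covariances $\hat C_v=\operatorname{diag}(\bar q_v,q_v,q_v)$ and $\hat K_v=\operatorname{diag}(\bar\rho_v,\rho_v,\rho_v)$. They are independent of each other and of $x,x'$, and they satisfy:*

*(i) $|\zeta_v|+|\eta_v|\prec1$, $\ \|W-\hat W\|_F\prec1$, and $|\zeta-\hat\zeta|+|\eta-\hat\eta|\prec n^{1/2-\epsilon_L}$;*

*(ii) $\langle R,R'\rangle-\langle\hat R,\hat R'\rangle\prec n^{1/2-\epsilon_L}$.*

*A hat on a single-neuron function means evaluation at $(\hat\zeta_v,\hat\eta_v)$. On $V_0$ it changes nothing.*

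*Proof.* **Forward pass.** Let $\mathcal F_l$ be generated by $x,x'$ and by $\zeta,\hat\zeta$ up to layer $l$. Put $\mathbf h_j=(\bar h_j,\tilde h_j,\tilde h'_j)$. Given $\mathcal F_{l-1}$, the vectors $\zeta_i$ with $i\in V_l$ are independent centred Gaussians, with covariances $C_i=\sum_jS_{ij}\mathbf h_j\mathbf h_j^\top$. Write $\zeta_i=C_i^{1/2}\omega_i$ with $\omega_i$ standard Gaussian, using extra randomness if $C_i$ is singular. Set $\hat\zeta_i=\hat C_i^{1/2}\omega_i$.

We claim that $C_i-\hat C_i\prec n^{-1/2}$. In layer one this is the concentration of independent sums. Suppose it holds in layer $l$. For a single-neuron function $\mathsf f_i$, Gaussian interpolation in the covariance gives

$$\mathbb E[\mathsf f_i(\zeta_i)\mid\mathcal F_{l-1}]-\mathbb E\mathsf f_i(\hat\zeta_i)-\tfrac12\langle C_i-\hat C_i,\mathbb E\nabla^2\mathsf f_i(\hat\zeta_i)\rangle\prec n^{-1}.\tag{18}$$

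For deterministic $|s_i|\le1/n$, it follows that

$$\sum_{i\in V_l}s_i\big(\mathsf f_i(\zeta_i)-\mathbb E\mathsf f_i(\hat\zeta_i)\big)\prec n^{-1/2}.\tag{19}$$

Taking $\mathsf f_i=\mathbf h_i\mathbf h_i^\top$ and using (2) proves the claim in layer $l+1$. Since $\|C^{1/2}-\hat C^{1/2}\|\le\|C-\hat C\|^{1/2}$, we obtain $\zeta_i-\hat\zeta_i\prec n^{-1/4}$.

**Resampling.** The forward pass observes the row $W_i$ only through $\Pi_iW_i$. Here $\Pi_i$ projects onto the span of $\bar h,\tilde h,\tilde h'$, restricted to the retained coordinates of that row. Given $\mathcal F_L$, the remainders $(I-\Pi_i)W_i$ are independent centred Gaussians with covariances $\operatorname{diag}(S_{i\cdot})-\Pi_i/n$.

Take a fresh copy $W^*$ of $W$, and put

$$W_i^\circ=(I-\Pi_i)W_i+\Pi_iW_i^*.$$

Then $W^\circ$ has the law of $W$ and is independent of $\mathcal F_L$. Since $\Pi_i$ has rank at most three, the matrices with rows $\Pi_iW_i$ and $\Pi_iW_i^*$ have Frobenius norm $\prec1$.

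**Backward pass.** On $V_L$, put $\hat\eta_v=\eta_v=(w_v,0,0)$. Let $\mathcal G_l$ be generated by $\mathcal F_L$, by $w$, and by all weights and auxiliary variables belonging to the matrices $W^{(k)}$ with $k>l$. Put $\boldsymbol\delta_i=(\bar\delta_i,\tilde\delta_i,\tilde\delta'_i)$.

For $l\ge2$ and $j\in V_{l-1}$, we have $\eta_j=\sum_iW_{ij}\boldsymbol\delta_i$. Define $\eta_j^\circ=\sum_iW^\circ_{ij}\boldsymbol\delta_i$. On this layer, write

$$\eta=\xi+e,\qquad\eta^\circ=\xi+e^*,$$

where $\xi$, $e$ and $e^*$ are the contributions of $(I-\Pi)W$, $\Pi W$ and $\Pi W^*$.

Each of the three components of $\boldsymbol\delta$ or of $\eta$ has the form $Tw$ with $\|T\|\prec1$. The vector $w$ is independent of $T$, $\Pi$, $W$ and $W^*$. Integrating over $w$ first gives $|\eta_j|\prec1$ and $|e|+|e^*|\prec1$.

Given $\mathcal G_l$, the vectors $\eta_j^\circ$ are independent centred Gaussians with covariances $K_j=\sum_iS_{ij}\boldsymbol\delta_i\boldsymbol\delta_i^\top$. Write $\eta_j^\circ=K_j^{1/2}\omega_j^*$ with $\omega_j^*$ standard Gaussian, and set $\hat\eta_j=\hat K_j^{1/2}\omega_j^*$. By (2),

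$$\hat K_j=\sum_iS_{ij}\,\mathbb E\hat{\boldsymbol\delta}_i\hat{\boldsymbol\delta}_i^\top .$$

Suppose that the coupling error in layer $l$ is $\prec n^{1/2-\epsilon}$, with $\epsilon\le1/4$. By Cauchy–Schwarz and independence, $K_j-\hat K_j\prec n^{-\epsilon}$. Thus $\eta_j^\circ-\hat\eta_j\prec n^{-\epsilon/2}$. Starting from $\epsilon=1/4$ in layer $L$, this proves the bounds on $\eta$.

The vector $\eta_j^\circ$ observes column $j$ of $W^{\circ(l)}$ in at most three directions. Resample those directions to obtain $\hat W^{(l)}$, and put $\hat W^{(1)}=W^{\circ(1)}$. Then $\|W-\hat W\|_F\prec1$. The matrix $\hat W^{(l)}$ and the vectors $\hat\eta_j$, $j\in V_{l-1}$, are independent of each other and of $\mathcal G_l$. They are also $\mathcal G_{l-1}$-measurable. This gives the joint independence and completes (i).

**Proof of (ii).** Write

$$\langle R_j,R_j'\rangle=r_0r_0'+\eta_j^\top A_j\eta_j,$$

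where the symmetric matrix $A_j$ is a function of $\zeta_j$. Its entries are multiples of products $r_ar_b'$ with $a,b\in\{1,2\}$. Under the law of $\hat\zeta_j$, the two factors are independent and centred given the first coordinate. So $\mathbb E\hat A_j=0$, and (19) gives

$$\sum_jS_{ij}A_j\prec n^{-1/2}.\tag{20}$$

We make three replacements in the sum over a hidden layer. The first two concern a layer $V_{l-1}$ with $2\le l\le L$, and are unnecessary in $V_L$.

*From $\eta$ to $\eta^\circ$.* With $A=\bigoplus_jA_j$, the change is

$$2(e-e^*)^\top A\xi+e^\top Ae-e^{*\top}Ae^* .$$

Given $\mathcal G_l$ and $e^*$, both $e$ and $A$ are fixed. The vector $\xi$ is then a centred Gaussian with covariance at most $\bigoplus_jK_j$. So the change is $\prec1$.

*From $\eta^\circ$ to $\hat\eta$.* Given $\mathcal G_l$, the changes at different $j$ are independent, and each is $\prec n^{-\epsilon_L}$. Their conditional means add up to

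$$\sum_j\operatorname{tr}\big[A_j(K_j-\hat K_j)\big]=\sum_{i\in V_l}\operatorname{tr}\Big[\big(\boldsymbol\delta_i\boldsymbol\delta_i^\top-\mathbb E\hat{\boldsymbol\delta}_i\hat{\boldsymbol\delta}_i^\top\big)\sum_jS_{ij}A_j\Big].$$

By (i) and (20), replacing $\boldsymbol\delta$ by $\hat{\boldsymbol\delta}$ costs $\prec n^{1/2-\epsilon_L}$. After that, the summands are independent and centred given $\mathcal F_{l-1}$, so their sum is $\prec1$.

*From $\zeta$ to $\hat\zeta$.* Condition on the forward pass through the preceding layer. The changes at different neurons are then independent, and each is $\prec n^{-1/4}$. Averaging over $\hat\eta_j$ leaves the function $\mathsf f_j=r_0r_0'+\bar\rho_jr_1r_1'$.

The functions $r_0,r_1$ and their first derivatives have zero $\bar{\mathbb E}$-mean. Every term of $\nabla^2\mathsf f_j$ has a factor that is differentiated at most once. Conditional independence of the two factors gives $\mathbb E\nabla^2\mathsf f_j(\hat\zeta_j)=0$. By (18), each conditional mean is $\prec n^{-1}$. The total change is therefore $\prec n^{1/4}$. ∎

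### B.2 Covariance of the signals

Let $\mathbb E_x$ integrate over the input with the weights fixed, and let $\Sigma=\operatorname{Cov}_x(Y)$. Build $\hat\Sigma$ from $\hat W$ and the first coordinates of $\hat\zeta,\hat\eta$. It has the law specified in (4).

**Lemma 2.** *$n^{-1}\|\Sigma-\hat\Sigma\|_1\to0$ in probability.*

*Proof.* We have

$$\mathbb E\|\mathbb E_xRR^\top-\bar{\mathbf D}\|_F^2=\mathbb E\big[\langle R,R'\rangle^2-2R^\top\bar{\mathbf D}R+\|\bar{\mathbf D}\|_F^2\big].$$

The quantity $\langle\hat R,\hat R'\rangle$ is a sum of independent centred terms, so it is $\prec\sqrt n$. By Lemma 1, evaluating the right side at the hatted variables changes it by $O(n^{1-\epsilon_L/2})$. The hatted expression is zero. Indeed, given the first coordinates, $\hat R$ and $\hat R'$ are independent, and each has second moment matrix $\mathbf D$.

The matrices in (4) and (17) have operator norms $\prec1$. Lemma 1(i) also gives

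$$\|\bar{\mathbf B}-\mathbf B\|_F+\|\bar{\mathbf D}-\mathbf D\|_F+\|\mathbf W-\hat{\mathbf W}\|_F\prec n^{1/2-\epsilon_L}.$$

Solving (17), we obtain $\|\mathbb E_x\tilde Y\tilde Y^\top-\hat\Sigma\|_F=o_{\mathbb P}(\sqrt n)$. The trace norm of this difference is therefore $o_{\mathbb P}(n)$.

Finally, $\mathbb E_x\tilde Y\tilde Y^\top-\Sigma$ has rank at most one. Its norm is at most $\|\mathbb E_x\tilde Y\tilde Y^\top\|\le\|\hat\Sigma\|+o_{\mathbb P}(\sqrt n)=o_{\mathbb P}(n)$. ∎

### B.3 Fourth moments

We use Pisier's Gaussian Poincaré inequality [27]. For $k\ge2$ and a $C^1$ function $X$ of a standard Gaussian vector, with values in a Euclidean space,

$$\|X-\mathbb EX\|_{L^k}\le C_k\big\|\,\|\nabla X\|_F\big\|_{L^k}.$$

The constant does not depend on either dimension.

**Lemma 3.** *Let $Y\in\mathbb R^d$ be a centred $C^1$ function of a standard Gaussian vector, with $\mathbb E\|\nabla Y\|^8\le\Lambda^8$. Its fourth cumulant tensor $\mathcal K$ satisfies $\|\mathcal K\|_F\le C\Lambda^4\sqrt d$.*

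*Proof.* Let $\Sigma=\mathbb EYY^\top$. Put $Y^{[0]}=1$, $Y^{[1]}=Y$, $Y^{[2]}=YY^\top-\Sigma$ and

$$Y^{[3]}_{abc}=Y_aY_bY_c-\Sigma_{ab}Y_c-\Sigma_{ac}Y_b-\Sigma_{bc}Y_a-\mathbb EY_aY_bY_c .$$

Let $T$ be a symmetric tensor of order $r\in\{1,2,3\}$ with entries in a Euclidean space. Then $\langle T,Y^{[r]}\rangle$ is centred, and its derivative in $Y_a$ is $r\langle T_{a\cdot},Y^{[r-1]}\rangle$. Pisier's and Hölder's inequalities give

$$\|\langle T,Y^{[r]}\rangle\|_{L^{8/r}}\le C\Lambda\,\big\|(\langle T_{a\cdot},Y^{[r-1]}\rangle)_a\big\|_{L^{8/(r-1)}} .$$

Iterating, $\|\langle T,Y^{[3]}\rangle\|_{L^2}\le C\Lambda^3\|T\|_F$.

Now $\mathcal K_{eabc}=\mathbb E[Y_eY^{[3]}_{abc}]$. For the slice $T=\mathcal K_{e\cdot}$,

$$\|T\|_F^2=\mathbb E\big[Y_e\langle T,Y^{[3]}\rangle\big]\le C\Lambda^4\|T\|_F .$$

Thus $\|T\|_F^2\le C^2\Lambda^8$. Sum over $e$. ∎

Return to the network. Put $Y^c=Y-\mathbb E_xY$, and let $\phi(x)=(Y^c_{\delta_i}Y^c_{h_j})_{M_{ij}=1}$. By the chain rule,

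$$\|\nabla_xY\|\le C(1+\|W\|)^{2L}\big(1+\max_v|g_v|\big)\prec1 .$$

Hence $\|\Sigma\|\prec1$, $|\phi|\prec n$ and $\|\nabla_x\phi\|\prec\sqrt n$. The Poincaré inequality gives

$$\sup_{\|A\|\le1}\operatorname{Var}_x(\phi^\top A\phi)\le4\,\mathbb E_x\big[|\phi|^2\|\nabla_x\phi\|^2\big]\prec n^3 .$$

The matrix $\mathbb E_x\phi\phi^\top$ is the sum of $F(\Sigma)$, of $(\mathbb E_x\phi)(\mathbb E_x\phi)^\top$, and of a submatrix of $\mathcal K$. The second has trace norm at most $\|\Sigma\|_F^2\prec n$. The third has dimension $O(n^2)$, so its trace norm is $\prec n^{3/2}$ by Lemma 3. Together with Lemma 2 and (11), this gives

$$\sup_{\|A\|\le1}\mathbb E_x\big|\phi^\top A\phi-\operatorname{tr}AF(\hat\Sigma)\big|=o_{\mathbb P}(n^2).\tag{21}$$

### B.4 The fixed-point equation

We prove the following statement for each $z>0$:

$$\frac1m\sum_{k=1}^m\big|(\Theta+z)^{-1}_{kk}-s(z)\big|\to0\quad\text{in probability}.\tag{22}$$

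Let $\phi_k=\phi(x_k)$, and let $\Theta^c$ be the Gram matrix of the vectors $\phi_k/n$. The last term of (1) has rank at most $n$. Centring changes the features $\delta_ih_j$ by an affine function of $Y$. So $\Theta-\Theta^c$ has rank $O(n)$, and the two resolvents differ by $O(n/z)=o(m)$ in trace norm. It suffices to prove (22) for $\Theta^c$.

Condition on everything except the training inputs, and write $F=F(\hat\Sigma)$. By passing to subsequences, we may assume that (21), Proposition 1 and $\|F\|=o(n)$ hold deterministically. We now use the argument of [22].

Put $\mathcal R=(z+n^{-2}\sum_k\phi_k\phi_k^\top)^{-1}$, and let $\mathcal R_1$ omit the first sample. Define

$$e=n^{-2}\,\mathbb E\operatorname{tr}F\mathcal R,\qquad e_1=n^{-2}\phi_1^\top\mathcal R_1\phi_1 .$$

The number $e$ is bounded, because $\operatorname{tr}F=O(n^2)$. Omitting one sample changes $\operatorname{tr}A\mathcal R$ by at most $\|A\|/z$. The Efron–Stein inequality and (21) therefore give $\mathbb E|e_1-e|\to0$. By the Schur complement formula,

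$$(\Theta^c+z)^{-1}_{11}=\frac1{z(1+e_1)}=s_n+o_{L^1}(1),\qquad s_n:=\frac1{z(1+e)} .$$

Let $\gamma_n=m/n^2$ and $\bar{\mathcal R}=(z+\gamma_nF/(1+e))^{-1}$. The resolvent identity and $\mathcal R\phi_1=\mathcal R_1\phi_1/(1+e_1)$ give

$$n^{-2}\,\mathbb E\operatorname{tr}(\mathcal R-\bar{\mathcal R})=\gamma_n\,\mathbb E\Big[\frac{n^{-2}\operatorname{tr}\bar{\mathcal R}\mathcal RF}{1+e}-\frac{n^{-2}\phi_1^\top\bar{\mathcal R}\mathcal R_1\phi_1}{1+e_1}\Big].$$

This tends to zero by (21). A Gram matrix and its covariance matrix have the same nonzero eigenvalues, so $\operatorname{tr}(I-z(\Theta^c+z)^{-1})=\operatorname{tr}(I-z\mathcal R)$. Substituting $\bar{\mathcal R}$ shows that every limit point of $s_n$ solves (6).

The left side of (6) is strictly decreasing in $s$, and the right side is nondecreasing. The positive solution is therefore unique. This proves (22).

### B.5 ReLU and completion of the proof

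Let $\sigma$ be ReLU, and ignore isolated neurons. Let $\sigma_\varepsilon$ be its convolution with a smooth probability density on $[-\varepsilon,\varepsilon]$. Run both networks with the same weights. When $\|W\|\le3$,

$$|z-z^\varepsilon|+|h-h^\varepsilon|\le C\varepsilon\sqrt n .$$

Given the preceding layer, $z_i$ is Gaussian with variance $\sum_jS_{ij}h_j^2$. By admissibility, induction and Chernoff's bound, all these variances exceed a positive constant with probability tending to one.

The derivatives $\sigma'(z_i)$ and $\sigma_\varepsilon'(z_i^\varepsilon)$ can differ only if $|z_i|\le2\sqrt\varepsilon$ or $|z_i-z_i^\varepsilon|\ge\sqrt\varepsilon$. The expected fraction of such neurons is at most $C\sqrt\varepsilon+o(1)$. When $\|W\|\le3$, we have $\mathbb E_wg_i^2\le C$. The backward recursion then gives

$$\mathbb E\big[|\delta-\delta^\varepsilon|^2\,\mathbf 1_{\|W\|\le3}\big]\le(C\sqrt\varepsilon+o(1))\,n .$$

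Let $\Phi,\Phi_\varepsilon$ be the matrices whose rows are the features $(\delta_ih_j/n)_{M_{ij}=1}$. Restrict to the event that $\|W\|\le3$ and that $|w|^2$ and all $|x_k|^2$ are at most $2n$. This event has probability tending to one. On it, $\|\Phi\|_F^2+\|\Phi_\varepsilon\|_F^2\le Cm$, and the expectation of $\|\Phi-\Phi_\varepsilon\|_F^2$ is at most $(C\sqrt\varepsilon+o(1))m$. Hence

$$\limsup_n\ m^{-1}\,\mathbb E\|(\Theta+z)^{-1}-(\Theta_\varepsilon+z)^{-1}\|_1\le C_z\,\varepsilon^{1/4}.$$

As $\varepsilon\to0$, the variances in (2) converge uniformly to their ReLU values, and $q$ stays bounded below. The identity $\beta=\bar{\mathbb E}[Z\sigma_\varepsilon'(\bar Z+Z)]/q$ shows that (13) holds uniformly in small $\varepsilon$. By dominated convergence, the vertex weights in A.1 converge. So the moments of the smoothed measures converge to those of $\nu_{\mathcal W}$. The measures themselves then converge, and so do the solutions of (6). This proves (22) for ReLU.

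Equation (6) gives $zs(z)\to1$ as $z\to\infty$. Thus (22) implies weak convergence to a probability measure $\mu$, and the limit of $\mathcal L_n$ follows.

Rewrite (6) as $1/s=z+\int t(1+\gamma st)^{-1}d\nu_{\mathcal W}(t)$. This yields an expansion of $s$ to every order in $1/z$, so $\mu$ has all moments. It is the $R$-transform relation [30] for the free cumulants

$$\gamma^{k-1}\nu_k,\qquad k\ge1.\tag{23}$$

The first two are the mean and the variance.

For the test variance, adjoin the test input as sample $0$, and let $H=(\Theta+z)^{-1}$ on all $m+1$ samples. Block inversion gives

$$\mathcal V_n(z)=\mathbb E\big[(H^2)_{00}/H_{00}^2\big]-1 .$$

By (22) and exchangeability, $H_{00}\to s(z)$ in probability and $\mathbb E(H^2)_{00}\to\int(\lambda+z)^{-2}d\mu$. Also $(H^2)_{00}\le z^{-2}$, while $H_{00}^{-1}\le\Theta_{00}+z$ has bounded moments. Uniform integrability gives (7). ∎

## Appendix C. Details on the optimal graphon

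### C.1 The extremal inequality (proof of Theorem 2)

All coefficients in (8) are nonnegative and independent of $\mathcal W$. We show that constant graphons minimise every term.

**Squared norms.** Each $P_{kl}$ and $P_{kl}^r$ is a probability density. Hence $\|P_{kl}\|^2-1=\|P_{kl}-1\|^2\ge0$. Similarly $\|X_{kl}\|^2\ge(\iint X_{kl})^2$, and the right side is the value for constant graphons. For adjacent layers,

$$J_{l-1,l}-\frac1{p_l}=\iint\frac{(P_{l-1,l}-\mathcal W^{(l)}/p_l)^2}{\mathcal W^{(l)}}\ge\big\|P_{l-1,l}-\mathcal W^{(l)}/p_l\big\|^2 .\tag{24}$$

**Cross terms.** Two probability densities can have inner product less than one, so these terms need the Markov structure. Let $k<l<r$. By definition,

$$P_{kl}^r(u,v)=P_l(v)\,\mathbb E\big[P_{k|r}(u\mid U_r)\,\big|\,U_l=v\big].$$

Given $U_l$, the variables $U_k$ and $U_r$ are independent. Therefore, by Jensen's inequality,

$$\begin{aligned}\langle P^r_{kl},P_{kl}\rangle&=\mathbb E\big[P_l(U_l)\,P_{k|r}(U_k\mid U_r)\big]\\&\ge\exp\Big(\mathbb E\log P_l(U_l)+\mathbb E\log P_{k|r}(U_k\mid U_r)\Big)\ \ge\ 1 .\end{aligned}$$

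In the last step, the two expectations are a relative entropy and an average of relative entropies with respect to the uniform law on $[0,1]$. Both are nonnegative.

It follows that $\Delta:=\chi(\mathcal W)-\chi(\mathbf p)$ is a sum of nonnegative terms.

**Stability.** Let $U'$ be an independent copy of the chain. For $r,r'>k$,

$$\langle P^r_{kk},P^{r'}_{kk}\rangle=\mathbb E\big\langle P_{k|r}(\cdot\mid U_r),P_{k|r'}(\cdot\mid U'_{r'})\big\rangle^2\ge\|P_k\|^4\ge1 .$$

So we may expand $\|X_{kk}\|^2$ and keep only the excess of the term $r=r'=k+1$. This gives

$$\|P^l_{l-1,l-1}-1\|^2\le C\Delta\qquad(1\le l\le L).\tag{25}$$

Taking marginals, $\|P_l-1\|^2\le C\Delta$ for $l<L$. Since $L\ge2$, the term $J_{0L}$ gives $\|P_{0L}-1\|^2\le C\Delta$. The bound on the marginal thus holds for $l=L$ too.

Let $A,B\subseteq[0,1]$ be measurable, and put $\xi=\mathbf 1_B-|B|$. By (25),

$$\mathbb E\big(\mathbb P(U_{l-1}\in B\mid U_l)-|B|\big)^2=\big\langle P^l_{l-1,l-1}-1,\ \xi\otimes\xi\big\rangle\le C\Delta^{1/2}.$$

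Together with the bound on $P_l$, this gives

$$\big|\mathbb P(U_l\in A,\ U_{l-1}\in B)-|A||B|\big|\le C(\Delta^{1/4}+\Delta^{1/2}).$$

By (24), replacing $P_{l-1,l}$ by $\mathcal W^{(l)}/p_l$ costs at most $C\Delta^{1/2}$. Since $\|\mathcal W^{(l)}/p_l-1\|_\square\le1$ always, we conclude that this norm is at most $C\Delta^{1/4}$. All constants depend only on $L$.

**Biregular graphons.** Put $O_l=\mathcal W^{(l)}/p_l-1$. This operator is a contraction, and both it and its adjoint annihilate constants. Its nonzero singular values are the nonzero ratios $\lambda_j^{(l)}/\lambda_1^{(l)}$ with $j\ge2$. Since $P^l_{l-1,l-1}-1=O_l^*O_l$, inequality (25) gives the lower bound in (10).

For the upper bound, note that $J_{l-1,l}=1/p_l$. The kernel $P_{kl}-1$ is a product of $l-k$ factors of the form $O_j$ or $O_j^*$, and $P_{kl}^r-1$ is a product of $2r-k-l$ such factors. So $\Delta$ is a fixed finite combination of traces of products of at least four factors. By Hölder's inequality for Schatten norms, each trace is at most $\max_j\operatorname{tr}\big[(O_j^*O_j)^2\big]$. ∎

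### C.2 Comparison of training curves (proof of Theorem 3)

Rescale $\mu$ and $\nu_{\mathcal W}$ so that $\nu_1=1$ and $\nu_2=\chi$. Equation (6) is unchanged. Since $\tau\ge c^Lp_L$, each rescaled moment is bounded uniformly over the graphons in the theorem.

By (23),

$$\mathcal L_{\mathcal W}(t)=1-2t+2\big(1+\gamma\chi(\mathcal W)\big)t^2+O(t^3).$$

Part (a) follows from Theorem 2.

For part (b), let $\lambda\sim\mu$ and $y=(\lambda-1)/\sqrt\gamma$. The free cumulants of $y$ are $0$, $\chi$, and $\gamma^{k/2-1}\nu_k$ for $k\ge3$. Its moments are therefore uniformly bounded for $\gamma\le1$. If $\gamma\to0$ and $\chi\to\chi_\infty$, then $y$ converges in law to the semicircle law on $[-2\sqrt{\chi_\infty},2\sqrt{\chi_\infty}]$.

**The lower edge.** We claim that

$$y\ge-2\sqrt\chi\quad\text{almost surely}.\tag{26}$$

Following [29], put $\Psi(s)=-1/s+\int t(1+\gamma st)^{-1}d\nu_{\mathcal W}(t)$ and $s_*=(\gamma\chi)^{-1/2}$. On $(0,s_*)$ we have $\Psi'(s)\ge s^{-2}-\gamma\chi>0$. Also

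$$\Psi(s_*)\ge-1/s_*+1-\gamma\chi s_*=1-2\sqrt{\gamma\chi}.$$

Thus $\Psi$ has a real analytic inverse on $(-\infty,\Psi(s_*))$. By (6), this inverse equals $x\mapsto\int(\lambda-x)^{-1}d\mu$ for very negative $x$. By Stieltjes inversion, that transform cannot extend analytically across the lowest point of the support of $\mu$. This proves (26).

**Training loss.** Suppose that no $\gamma_0$ works. Then there are $\gamma_j\to0$, graphons $\mathcal W_j$ as in (b), and times $t_j>0$ such that

$$\mathbb Ee^{-u_jy_j}\le\mathbb Ee^{-u_jy_j^*},\qquad u_j=2t_j\sqrt{\gamma_j}.\tag{27}$$

Here $y_j$ belongs to $\mathcal W_j$, and $y_j^*$ belongs to $\mathbf p$. Write $\chi_*=\chi(\mathbf p)$. Along a subsequence, $u_j\to u\in[0,\infty]$ and $\chi(\mathcal W_j)\to\chi_\infty$. Theorem 2 gives $\chi_\infty>\chi_*$. Each possible value of $u$ contradicts (27).

- If $u=0$, use (26) and the moment bounds. The two sides of (27) are $1+\chi(\mathcal W_j)u_j^2/2+O(u_j^3)$ and $1+\chi_*u_j^2/2+O(u_j^3)$.
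- If $0<u<\infty$, then by (26) the two sides converge to Laplace transforms of centred semicircle laws. These transforms are strictly increasing in the variance.
- If $u=\infty$, the right side is at most $e^{2u_j\sqrt{\chi_*}}$ by (26). The probability that $y_j\le-\sqrt{\chi_*}-\sqrt{\chi_\infty}$ is bounded below. So the left side is at least a positive constant times $e^{u_j(\sqrt{\chi_*}+\sqrt{\chi_\infty})}$.

**Test variance.** Put $\vartheta=\sqrt\gamma/(1+z)$ and $X=(1+\vartheta y)^{-1}$. By (7), $\mathcal V_{\mathcal W}(z)=\operatorname{Var}X/(\mathbb EX)^2$. For small $\gamma$, (26) gives $1+\vartheta y\ge1/2$, so $|X-1+\vartheta y|\le2\vartheta^2y^2$. Uniformly in $z>0$ and $\mathcal W$,

$$\mathcal V_{\mathcal W}(z)=\frac{\gamma}{(1+z)^2}\big(\chi(\mathcal W)+O(\sqrt\gamma)\big).$$

Theorem 2 gives $\chi(\mathcal W)\ge\chi(\mathbf p)+\varepsilon^4/C$. Decreasing $\gamma_0$ if necessary completes the proof. ∎
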